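# When is the set-semidefinite representation semidefinite? The two-trust-region problem and quadratic constraints in general position

Claude

*Autonomous unpublished manuscript*

Over a set defined by one quadratic inequality, the set-semidefinite representation of a nonconvex quadratic program is a semidefinite program. We study whether some semidefinite program, of any size and with a feasible set independent of the objective, is exact for two or more inequalities. We prove that none is exact if the feasible set has an edge along which two constraints meet transversally and which does not lie in a hyperplane.

This settles the question for the two-trust-region problem. For two distinct ellipsoids with a common interior point, an exact semidefinite reformulation exists if and only if their boundaries intersect within a union of two hyperplanes. This always holds in the plane, and there are pairs for which it fails in every dimension $n\ge3$. We also obtain a dichotomy for any number of possibly nonconvex quadratic inequalities in general position in dimension $n\ge3$: either the Shor relaxation is exact for all objectives, or no semidefinite relaxation is.

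## 1 The question

For a nonempty set $\mathcal K\subseteq\mathbb R^n$, a symmetric matrix $Q\in\mathcal S^n$ and a vector $\mathbf c\in\mathbb R^n$, consider

$$\inf\{\mathbf x^\top Q\mathbf x+2\mathbf c^\top\mathbf x \mid \mathbf x\in\mathcal K\}. \tag{QP}$$

Its set-semidefinite representation is

$$\inf\left\{\langle Q,X\rangle+2\mathbf c^\top\mathbf x \;\middle|\; \begin{pmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{pmatrix}\in\mathcal C^*_{\{1\}\times\mathcal K}\right\}, \tag{QP$_C$}$$

where $\mathcal C^*_{\{1\}\times\mathcal K}=\operatorname{cl}\operatorname{conv}\operatorname{cone}\{\mathbf z\mathbf z^\top\mid \mathbf z\in\{1\}\times\mathcal K\}$.

Eichfelder and Povh [11] studied this representation with additional linear equations and binary variables. Dickinson, Eichfelder and Povh [10] corrected the conditions under which it is then exact, and showed that these cover sets given by one quadratic inequality. That case is of special interest because the cone then has a semidefinite description [21]. We ask how far beyond one inequality such descriptions exist.

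A *quadratic* is a real polynomial of degree at most two. For a quadratic $g$ we write $G$ for the quadratic form, and for its matrix, with $g(\mathbf x)=G(1,\mathbf x)$. Let $\mathcal P(\mathcal K)$ be the cone of quadratics that are nonnegative on $\mathcal K$. The cones $\mathcal P(\mathcal K)$ and $\mathcal C^*_{\{1\}\times\mathcal K}$ are dual to each other.

A set is *semidefinite representable* if it is an affine image of a set $\{\mathbf w\mid A(\mathbf w)\succeq0\}$, where $A$ is an affine map into the real symmetric matrices of some finite order. This class is closed under finite sums, finite intersections and taking dual cones [18].

**Lemma 1** *The following are equivalent.*

1. *$\mathcal C^*_{\{1\}\times\mathcal K}$ is semidefinite representable.*
2. *$\mathcal P(\mathcal K)$ is semidefinite representable.*
3. *There is a semidefinite representable set $\mathcal R\subseteq\mathbb R^n\times\mathcal S^n$ such that, for all $Q$ and $\mathbf c$, the optimal value of* (QP) *equals $\inf\{\langle Q,X\rangle+2\mathbf c^\top\mathbf x\mid(\mathbf x,X)\in\mathcal R\}$.*

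*Proof* The first two statements are equivalent by duality. If they hold, take for $\mathcal R$ the feasible set of (QP$_C$). If the third holds, then $\mathcal P(\mathcal K)$ is the dual cone of the set of matrices $\left(\begin{smallmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{smallmatrix}\right)$ with $(\mathbf x,X)\in\mathcal R$. □

In this situation we say that $\mathcal K$ has an *exact semidefinite reformulation*.

The most studied case beyond one inequality is the intersection of two ellipsoids, known as the two-trust-region or CDT problem [9]. It can be solved to any accuracy in polynomial time [3]. Exact semidefinite reformulations are known for an ellipsoid with one linear cut [21], for an ellipsoid with two parallel cuts [7], and for two Euclidean balls [6, 16]. They are also known for constraints whose boundaries do not meet [2, 15, 22].

For two general ellipsoids, a series of relaxations has been proposed [1, 6–8], and the case of two variables was analysed in [23]. To our knowledge it has remained open whether some semidefinite relaxation is always exact. The following examples, both consequences of Theorem 16, show that the answer depends on the pair.

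*Example 2* Let $n\ge3$ and

$$\mathcal K=\{\mathbf x\mid \|\mathbf x\|^2\le1,\ \ \tfrac12x_1^2+2x_2^2+3(x_3^2+\dots+x_n^2)\le1\}.$$

The Shor relaxation is exact whenever $\mathbf c=\mathbf 0$ [24]. Nevertheless, $\mathcal K$ has no exact semidefinite reformulation.

*Example 3* For every $n\ge2$, the set $\{\mathbf x\mid\|\mathbf x\|^2\le1,\ \|\mathbf x\|^2-x_1x_2\le1\}$ has an exact semidefinite reformulation.

The first convex semialgebraic sets that are not semidefinite representable were found by Scheiderer [20]. Bodirsky, Kummer and Thom [5] added the copositive cones of order at least five, and Nishijima [19] treated symmetric cones of rank at least five.

We use two ideas from this work. From [20] we take the passage from a representation to sums of squares, followed by magnification at a general point. From [5] we take the use of polynomials that are not sums of squares even when fractional powers are allowed. The new step is to magnify along an edge of $\mathcal K$, with weights adapted to its torsion. This reduces every case to one explicit polynomial in two variables.

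## 2 Constructing the obstruction

For quadratics $g_1,g_2$ we put $\mathcal W=\{\mathbf x\mid g_1(\mathbf x)=g_2(\mathbf x)=0\}$. A point of $\mathcal W$ is *transversal* if $\nabla g_1$ and $\nabla g_2$ are linearly independent there. Near such a point, $\mathcal W$ is an analytic manifold of dimension $n-2$.

**Assumption 1** There are quadratics $g_1,g_2$, a transversal point $\bar{\mathbf x}\in\mathcal W$ and an open ball $\mathcal O$ around $\bar{\mathbf x}$ such that

$$\{\mathbf x\in\mathcal O\mid g_1(\mathbf x)=0,\ g_2(\mathbf x)\ge0\}\ \subseteq\ \mathcal K\ \subseteq\ \{\mathbf x\mid g_1(\mathbf x)\ge0,\ g_2(\mathbf x)\ge0\}.$$

**Assumption 2** No neighbourhood of $\bar{\mathbf x}$ in $\mathcal W$ is contained in a hyperplane.

Assumption 2 forces $n\ge3$. Neither assumption requires convexity or boundedness, and further constraints may be present away from $\bar{\mathbf x}$.

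We start with a known necessary condition, see [12, 13, 20], and include its short proof. Basic facts on semialgebraic functions can be found in [4].

**Lemma 4** *Suppose that $\mathcal P(\mathcal K)$ is semidefinite representable, and let $\mathcal T\subseteq\mathcal K$ be semialgebraic. Then there is a finite-dimensional space $U$ of semialgebraic functions on $\mathcal T$ such that every $f\in\mathcal P(\mathcal K)$ is, on $\mathcal T$, a sum of squares of elements of $U$.*

*Proof* Write $\mathcal P(\mathcal K)=\{f_{\mathbf w}\mid A(\mathbf w)\succeq0\}$ with $f_{\mathbf w}$ affine in $\mathbf w$. Restrict $\mathbf w$ to the affine hull of the feasible set, and restrict the matrices to the range of a feasible matrix of maximal rank. The inequality is then strictly feasible.

For $\mathbf x\in\mathcal T$, the affine function $\mathbf w\mapsto f_{\mathbf w}(\mathbf x)$ is nonnegative on the feasible set. By semidefinite duality there are a square matrix $B(\mathbf x)$ and a number $b(\mathbf x)$ with

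$$f_{\mathbf w}(\mathbf x)=\langle A(\mathbf w),B(\mathbf x)B(\mathbf x)^\top\rangle+b(\mathbf x)^2\quad\text{for all }\mathbf w.$$

This condition is semialgebraic, so $B$ and $b$ can be chosen as semialgebraic functions of $\mathbf x$. For feasible $\mathbf w$ the right-hand side equals $\|A(\mathbf w)^{1/2}B(\mathbf x)\|_F^2+b(\mathbf x)^2$. Let $U$ be spanned by $b$ and the entries of $B$. □

The functions in $U$ may be singular along an edge. The next lemma, Puiseux's theorem with a parameter, describes them at a general point of the edge.

**Lemma 5** *Let $\varphi(s,w)$ be a semialgebraic function on $J\times(0,w_0)$, where $J$ is an open interval. For all but finitely many $s_0\in J$ there are integers $d\ge1$, $e\ge0$ and a convergent real power series $\psi$ such that*

$$\varphi(s,r^d)=r^{-e}\psi(s-s_0,r)$$

*for all $(s,r)$ near $(s_0,0)$ with $r>0$.*

*Proof* Outside the zero set of some nonzero polynomial $\Delta_0(s,w)$, the function $\varphi$ is continuous and is a root of a polynomial $p(s,w,\zeta)$ whose discriminant with respect to $\zeta$ is nonzero. Write the product of $\Delta_0$, this discriminant and the leading coefficient of $p$ as $w^k\Delta(s,w)$, with $\Delta(s,0)\not\equiv0$.

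Let $\Delta(s_0,0)\ne0$. Over a small complex polydisc around $(s_0,0)$, with $\{w=0\}$ removed, the roots of $p$ form a finite unramified covering. The base has fundamental group $\mathbb Z$, so the roots become single-valued holomorphic functions after a substitution $w=r^d$. After multiplication by a power of $r$ they are bounded, and hence extend holomorphically to $r=0$. By continuity, $\varphi(s,r^d)$ agrees with one of these roots for real $s$ and $r>0$. □

Fix an even $d\ge2$. Let $\mathcal A$ be the ring of germs $r^{-e}\psi(t,r)$, where $e\ge0$ and $\psi$ is a convergent real power series. We give $t$ weight $1$ and $r$ weight $3/d$, so that $u=r^d$ has weight $3$.

**Lemma 6** *Let $\widetilde U\subseteq\mathcal A$ be a finite-dimensional subspace, let $\sigma_1,\sigma_2,\dots$ be sums of squares of elements of $\widetilde U$, and let $\varepsilon_\nu>0$ tend to zero. Suppose that*

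$$\Phi(t,r)=\lim_{\nu\to\infty}\sigma_\nu(\varepsilon_\nu t,\varepsilon_\nu^{3/d}r)$$

*exists and is finite for all $t\in\mathbb R$, $r>0$. Then $\Phi$ is a sum of squares in $\mathbb R[t,r,r^{-1}]$.*

*Proof* Filter $\widetilde U$ by lowest weight and choose a basis $\varphi_1,\dots,\varphi_k$ adapted to this filtration. The lowest-weight parts $\varphi_i^0$, of weights $\omega_i$, are then linearly independent elements of $\mathbb R[t,r,r^{-1}]$. The vectors

$$\boldsymbol\varphi_\nu(t,r)=\bigl(\varepsilon_\nu^{-\omega_i}\varphi_i(\varepsilon_\nu t,\varepsilon_\nu^{3/d}r)\bigr)_{i=1}^k$$

converge pointwise to $\boldsymbol\varphi^0=(\varphi_i^0)_{i=1}^k$. There are matrices $M_\nu\succeq0$ with $\sigma_\nu(\varepsilon_\nu t,\varepsilon_\nu^{3/d}r)=\boldsymbol\varphi_\nu^\top M_\nu\boldsymbol\varphi_\nu$.

Choose $k$ points with $r>0$ at which the values of $\boldsymbol\varphi^0$ are linearly independent. The sum of $\boldsymbol\varphi_\nu\boldsymbol\varphi_\nu^\top$ over these points converges to a positive definite matrix, and its inner product with $M_\nu$ is bounded. Hence $(M_\nu)$ is bounded. Any limit point $M\succeq0$ satisfies $\Phi=(\boldsymbol\varphi^0)^\top M\boldsymbol\varphi^0$. □

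We now introduce the limiting set and the form that will give the contradiction:

$$\Sigma_0=\{\mathbf y\in\mathbb R^4\mid y_0y_2=y_1^2,\ \ y_1y_2\ge y_0y_3\},$$

$$F(\mathbf y)=(y_1-y_3)^2+(y_2^2-y_1y_3)+(y_1y_2-y_0y_3).$$

With $\pi(t)=t^3-t$ we have

$$F(1,t,t^2,t^3-u)=(u-\pi(t))^2+(t+1)u. \tag{1}$$

**Lemma 7** *The form $F$ is nonnegative on $\Sigma_0$. For every even $d\ge2$, the polynomial*

$$\Phi_d(t,r)=(r^d-\pi(t))^2+(t+1)r^d$$

*is not a sum of squares in $\mathbb R[t,r,r^{-1}]$.*

*Proof* If $\mathbf y\in\Sigma_0$ and $y_0=0$, then $y_1=0$ and $F(\mathbf y)=y_2^2+y_3^2$. Otherwise $\mathbf y$ is a multiple of $(1,t,t^2,t^3-u)$ with $u\ge0$. For $t\ge-1$, both terms in (1) are nonnegative. For $t<-1$ we have $\pi(t)\le2(t+1)<0$, and so

$$(u-\pi(t))^2\ge-4u\pi(t)\ge-(t+1)u.$$

This proves the first claim.

Suppose that $\Phi_d=\|\mathbf h\|^2$, where $\mathbf h=\sum_k\mathbf h_k(t)r^k$ and the $\mathbf h_k$ are vectors of polynomials. Terms of lowest order in $r$ cannot cancel in a sum of squares, so only $k\ge0$ occurs. The same holds for terms of highest weight. As $\Phi_d$ has highest weight $6$, we get

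$$\deg\mathbf h_k\le3-3k/d. \tag{2}$$

For $t\in\{-1,0,1\}$ we have $\Phi_d(t,r)=O(r^d)$ as $r\to0$. Hence $\mathbf h_k$ vanishes at these three points whenever $k<d/2$. By (2), this gives $\mathbf h_k=\mathbf 0$ for $0<k<d/2$, and $\mathbf h_0=\pi(t)\mathbf a$ for a constant vector $\mathbf a$. Comparing coefficients of $r^d$ now yields

$$2\pi(t)\,\mathbf a^\top\mathbf h_d+\|\mathbf h_{d/2}(t)\|^2=-2\pi(t)+t+1.$$

By (2), $\mathbf h_d$ is constant and $\mathbf h_{d/2}$ has degree at most one. The cubic terms therefore give $\mathbf a^\top\mathbf h_d=-1$. It follows that $\|\mathbf h_{d/2}(t)\|^2=t+1$ for all $t$, which is impossible. □

The next two lemmas locate $\Sigma_0$ in any set satisfying our assumptions.

**Lemma 8** *If Assumptions 1 and 2 hold, then there are a three-dimensional affine subspace $\Pi$ and a regular analytic arc $\mathbf x(s)$ in $\mathcal W\cap\mathcal O\cap\Pi$ with the following properties. The restrictions of $g_1,g_2$ to $\Pi$ have independent gradients along the arc, and no subarc lies in a plane.*

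*Proof* Let $\mathcal W_0\subseteq\mathcal W\cap\mathcal O$ be a connected, open, semialgebraic neighbourhood of $\bar{\mathbf x}$ in $\mathcal W$ consisting of transversal points. Since $\mathcal W_0$ is a connected analytic manifold, its Zariski closure $\mathcal Z$ in complex projective space is irreducible. It has dimension $n-2$, and by Assumption 2 it lies in no hyperplane.

If an irreducible projective variety of dimension at least two lies in no hyperplane, then its general hyperplane section is irreducible and spans that hyperplane [14, Proposition 18.10]. Applying this $n-3$ times, we see that a general three-dimensional subspace meets $\mathcal Z$ in an irreducible curve that spans the subspace.

The real three-dimensional affine subspaces that meet $\mathcal W_0$ transversally at some point form a nonempty open set, which is Zariski dense. We may thus choose $\Pi$ with both properties. Near the transversal intersection point, $\mathcal W_0\cap\Pi$ is the required arc, since every infinite subset of an irreducible curve is Zariski dense in it. □

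Let $V\subseteq\mathbb R^{n+1}$ be the four-dimensional span of $\{1\}\times\Pi$, and put $\gamma(s)=(1,\mathbf x(s))$.

**Lemma 9** *For all $s_0$ outside a discrete set, $V$ has linear coordinates $y_0,\dots,y_3$ such that $\gamma(s_0)=(1,0,0,0)$ and, on $V$,*

$$G_1=a\,(y_0y_2-y_1^2-\kappa y_3^2),\qquad G_2=\mu G_1+y_1y_2-y_0y_3+R. \tag{3}$$

*Here $a\neq0$, $\kappa,\mu\in\mathbb R$, and $R$ is a linear combination of monomials $y_iy_j$ with $i+j\ge4$.*

*Proof* By Lemma 8, the Wronskian $\det(\gamma,\gamma',\gamma'',\gamma''')$ is a nonzero analytic function. Write $G_1(\cdot,\cdot)$ for the bilinear form of $G_1$, and put $\alpha(s)=G_1(\gamma',\gamma')$. Differentiating $G_1(\gamma,\gamma)=0$ gives

$$G_1(\gamma,\gamma')=0,\qquad G_1(\gamma,\gamma'')=-\alpha,\qquad G_1(\gamma,\gamma''')=-\tfrac32\alpha'.$$

If $\alpha\equiv0$, then $G_1(\gamma,\cdot)$ would vanish on $V$ wherever the Wronskian is nonzero, contradicting Lemma 8. So both functions are nonzero outside a discrete set. Fix $s_0$ outside this set.

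On $H=\operatorname{span}(\gamma,\gamma',\gamma'')$ the Gram determinant of $G_1$ is $-\alpha^3\neq0$. Take $\mathbf e_0=\gamma$ and $\mathbf e_1=\gamma'$. The $G_1$-orthogonal complement of $\mathbf e_1$ in $H$ is a nondegenerate plane containing the isotropic vector $\mathbf e_0$. It therefore contains an isotropic vector $\mathbf e_2$ with $G_1(\mathbf e_0,\mathbf e_2)=-\alpha/2$. Let $\mathbf e_3$ span the $G_1$-orthogonal complement of $H$ in $V$. In this basis $G_1$ has the stated form.

In the chart $y_0=1$, the surface $G_1=0$ consists of the points $(1,t,t^2+\kappa v^2,v)$. Along the arc, $t$ is a local parameter and $v$ vanishes to order exactly three. The restriction of $G_2$ to the surface vanishes on the arc and has nonzero differential. Giving $t$ weight $1$ and $v$ weight $3$, this restriction is therefore

$$\beta_1t^3+\beta_2v+(\text{terms of weight at least }4),\qquad\beta_1\beta_2\ne0.$$

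Rescaling $(y_1,y_2,y_3)$ by suitable factors $(\theta,\theta^2,\theta')$ preserves the shape of $G_1$ and achieves $\beta_1=1$, $\beta_2=-1$.

Modulo $G_1$, the form $G_2$ is a combination of the nine monomials $y_iy_j\ne y_1^2$. On the surface, $y_iy_j$ has lowest weight $i+j$, and the nine lowest-weight terms are $1,t,t^2,t^3,t^4,v,tv,t^2v,v^2$. These are linearly independent, which gives the second formula in (3). □

## 3 Main theorem

**Theorem 10** *If Assumptions 1 and 2 hold, then $\mathcal K$ has no exact semidefinite reformulation.*

*Proof* Suppose that it has one. Take $\Pi$ from Lemma 8, put

$$\mathcal T=\{\mathbf x\in\mathcal O\cap\Pi\mid g_1(\mathbf x)=0,\ g_2(\mathbf x)\ge0\}\subseteq\mathcal K,$$

and let $U$ be the space given by Lemma 4.

*Step 1: choice of the point.* Near the arc, $w=g_2$ and a suitable affine function $s$ are analytic and semialgebraic coordinates on the surface $\{g_1=0\}\cap\Pi$. Parametrize the arc by $s$. Choose $s_0$ such that Lemma 9 applies and Lemma 5 applies to every element of a basis of $U$. We may use one even $d$ for all these elements.

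Use the coordinates (3), and set $u=G_2(1,t,t^2+\kappa v^2,v)$. By the implicit function theorem, $v$ is an analytic function of $(t,u)$ near the origin. With $u$ of weight $3$, we have $v=t^3-u+(\text{terms of weight at least }4)$. Denote the resulting point of $V$ by $\mathbf y(t,u)$. For $D_\varepsilon=\operatorname{Diag}(1,\varepsilon,\varepsilon^2,\varepsilon^3)$ this gives

$$\lim_{\varepsilon\to0}D_\varepsilon^{-1}\mathbf y(\varepsilon t,\varepsilon^3u)=(1,t,t^2,t^3-u). \tag{4}$$

In the original coordinates, $\mathbf y(t,u)=\eta(t,u)\,(1,\mathbf x(t,u))$, where $\eta$ is analytic and $\eta(0,0)=1$. We have $g_2(\mathbf x(t,u))=u/\eta^2$, so $\mathbf x(t,u)\in\mathcal T$ for small $t$ and small $u\ge0$. If $u=r^d$ with $r>0$, then $w^{1/d}=r\eta^{-2/d}$ is $r$ times an analytic unit. By Lemma 5, the germs

$$\eta(t,r^d)\,\varphi(\mathbf x(t,r^d)),\qquad\varphi\in U,$$

thus form a finite-dimensional subspace $\widetilde U$ of $\mathcal A$.

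*Step 2: positive forms give sums of squares.* Put

$$\Sigma=\{\mathbf y\in V\mid G_1(\mathbf y)=0,\ G_2(\mathbf y)\ge0\},$$

and let $E$ be a quadratic form on $V$ that is positive on $\Sigma\setminus\{\mathbf 0\}$. Extend $E$ arbitrarily to a quadratic form on $\mathbb R^{n+1}$.

On the compact set $\{\mathbf z\mid\|\mathbf z\|=1,\ G_1(\mathbf z)\ge0,\ G_2(\mathbf z)\ge0\}$, the form $G_1+\operatorname{dist}(\cdot,V)^2$ is nonnegative and vanishes only at points of $\Sigma$. Hence $E+N(G_1+\operatorname{dist}(\cdot,V)^2)$ is positive on this set for large $N$. The corresponding quadratic belongs to $\mathcal P(\mathcal K)$ and equals $E(1,\mathbf x)$ on $\mathcal T$. By Lemma 4, $E(\mathbf y(t,r^d))$ is a sum of squares of elements of $\widetilde U$.

*Step 3: passage to the limit.* By (3), the cone $D_\varepsilon^{-1}\Sigma$ is given by

$$y_0y_2-y_1^2-\kappa\varepsilon^4y_3^2=0,\qquad y_1y_2-y_0y_3+\varepsilon^{-3}R(D_\varepsilon\mathbf y)\ge0,$$

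and the coefficients of $\varepsilon^{-3}R(D_\varepsilon\mathbf y)$ tend to zero with $\varepsilon$. So every limit of unit vectors from these cones, as $\varepsilon\downarrow0$, lies in $\Sigma_0$.

By Lemma 7, $F_\nu(\mathbf y)=F(\mathbf y)+\|\mathbf y\|^2/\nu$ is positive on $\Sigma_0\setminus\{\mathbf 0\}$. By compactness there is $\varepsilon_\nu\in(0,1/\nu)$ such that $F_\nu$ is also positive on $D_{\varepsilon_\nu}^{-1}\Sigma\setminus\{\mathbf 0\}$. Step 2 shows that

$$\sigma_\nu(t,r)=F_\nu\bigl(D_{\varepsilon_\nu}^{-1}\mathbf y(t,r^d)\bigr)$$

is a sum of squares of elements of $\widetilde U$. By (4) and (1),

$$\sigma_\nu(\varepsilon_\nu t,\varepsilon_\nu^{3/d}r)\to\Phi_d(t,r)\qquad\text{for all }t\in\mathbb R,\ r>0.$$

By Lemma 6, $\Phi_d$ is a sum of squares in $\mathbb R[t,r,r^{-1}]$. This contradicts Lemma 7. □

Assumption 2 can fail only for very special pairs.

**Lemma 11** *Let $G_1,G_2$ be quadratic forms on $\mathbb R^{n+1}$ with independent gradients at a common zero $\mathbf z$. Suppose that all their common zeros near $\mathbf z$ lie in a linear hyperplane $H$. Then at least one of the following holds.*

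1. *A nontrivial linear combination of $G_1$ and $G_2$ is a product of two real linear forms.*
2. *Both forms vanish on a common linear subspace of codimension two.*

*Proof* The restrictions of $G_1,G_2$ to $H$ vanish on a piece of a hypersurface of $H$, so they are not coprime. If they are linearly dependent, then a combination of $G_1,G_2$ is divisible by the equation of $H$. Otherwise they have a common real linear factor. □

We now consider any number of inequalities, with no convexity or boundedness condition.

**Assumption 3** We have $n\ge3$ and $\mathcal K=\{\mathbf x\mid g_i(\mathbf x)\ge0,\ i=1,\dots,m\}\ne\emptyset$, with the quadratics $g_i$ in general position. This means that for every nonzero $\mathbf z\in\mathbb C^{n+1}$, the vectors $G_i\mathbf z$ with $\mathbf z^\top G_i\mathbf z=0$ are linearly independent.

By Bertini's theorem, general position holds for all tuples $(g_1,\dots,g_m)$ outside a proper algebraic subset. The first part of the next theorem is essentially known [2, 15, 22], and we prove it for completeness.

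**Theorem 12** *Let Assumption 3 hold.*

1. *If at most one constraint is active at each point of $\mathcal K$, then the Shor relaxation is exact:*
$$\mathcal C^*_{\{1\}\times\mathcal K}=\{Y\succeq0\mid\langle G_i,Y\rangle\ge0,\ i=1,\dots,m\}.$$
2. *Otherwise $\mathcal K$ has no exact semidefinite reformulation.*

*Proof* We first show that no pair of the forms, say $G_1,G_2$, satisfies either alternative of Lemma 11. We use that three homogeneous equations in $n+1\ge4$ variables have a nonzero complex solution.

Suppose that $\alpha G_1+\beta G_2=L_1L_2$ with, say, $\beta\ne0$. Then a nonzero solution of $L_1=L_2=G_1=0$ violates general position. Suppose instead that $G_i=a_iL_1+b_iL_2$ for $i=1,2$, with linear forms $a_i,b_i$. Then a nonzero solution of $L_1=L_2=a_1b_2-a_2b_1=0$ violates it.

Put $\widehat{\mathcal K}=\{\mathbf z\in\mathbb R^{n+1}\setminus\{\mathbf 0\}\mid G_i(\mathbf z)\ge0\text{ for all }i\}$. We distinguish two cases.

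*Case 1: two forms, say $G_1$ and $G_2$, vanish at a point of $\widehat{\mathcal K}$.* The active gradients are independent, so there is a nearby point at which $G_1=G_2=0$ and all other forms are positive. By Lemma 11 we may choose it with $z_0\ne0$, and scale it to $(1,\bar{\mathbf x})$. The vectors $G_1\mathbf z,G_2\mathbf z$ are independent and orthogonal to $\mathbf z=(1,\bar{\mathbf x})$, so $\bar{\mathbf x}$ is transversal.

Thus two constraints are active at $\bar{\mathbf x}\in\mathcal K$, and Assumption 1 holds. Assumption 2 follows from Lemma 11, and Theorem 10 gives the second statement.

*Case 2: at most one form vanishes at each point of $\widehat{\mathcal K}$.* Every $\mathbf z\in\widehat{\mathcal K}$ is a limit of points of $\widehat{\mathcal K}$ with $z_0\ne0$. Hence $\mathbf z\mathbf z^\top\in\mathcal C^*_{\{1\}\times\mathcal K}$.

Let $\mathcal Z_i$ be the set of nonzero real zeros of $G_i$, and let $I$ be the set of those $i$ for which $\mathcal Z_i$ meets $\widehat{\mathcal K}$. The set $\mathcal Z_i\cap\widehat{\mathcal K}$ is open and closed in $\mathcal Z_i$. A nonsingular real projective quadric of positive dimension is connected, so $\mathcal Z_i\subseteq\widehat{\mathcal K}$ for all $i\in I$.

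It suffices to show that every $Y$ spanning an extreme ray of $\{Y\succeq0\mid\langle G_i,Y\rangle\ge0,\ i\in I\}$ lies in $\mathcal C^*_{\{1\}\times\mathcal K}$. If $\langle G_i,Y\rangle=0$ for some $i\in I$, then $Y$ is a sum of matrices $\mathbf z\mathbf z^\top$ with $G_i(\mathbf z)=0$, by the rank-one decomposition of [21], and we are done.

Otherwise $Y$ spans an extreme ray of the positive semidefinite cone, so $Y=\mathbf z\mathbf z^\top$ with $G_i(\mathbf z)>0$ for all $i\in I$. Suppose that $\mathbf z\notin\widehat{\mathcal K}$. Take a path from $\widehat{\mathcal K}$ to $\mathbf z$ avoiding the origin, and consider its last point in $\widehat{\mathcal K}$. Exactly one form $G_i$ vanishes there, and $i\in I$. The rest of the path avoids $\mathcal Z_i$, so $G_i$ is positive on it. The path therefore stays in $\widehat{\mathcal K}$ a little longer, a contradiction. □

## 4 Dealing with two convex quadratic constraints

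For the two-trust-region problem we can drop general position and classify all instances. We allow the second constraint to be degenerate.

**Assumption 4** We have $\mathcal K=\mathcal E_1\cap\mathcal E_2$ with $\mathcal E_i=\{\mathbf x\mid g_i(\mathbf x)\ge0\}$. The quadratic $g_1$ is strictly concave, the quadratic $g_2$ is concave, and both are positive at some point $\mathbf x^\circ$.

In the next three lemmas, $\mathcal E=\{\mathbf x\mid g(\mathbf x)\ge0\}$ for a concave quadratic $g$ that is positive somewhere. The first is due to Sturm and Zhang.

**Lemma 13** [21] *For every affine function $\ell$, the cone $\mathcal P(\mathcal E\cap\{\ell\ge0\})$ is semidefinite representable.*

For constant $\ell\ge0$ this is the S-lemma. If the set has empty interior, then it is empty or an affine subspace, and the statement is immediate.

**Lemma 14** *For every quadratic $f$, the set $\{\mathbf x\in\mathcal E\mid f(\mathbf x)<0\}$ has at most two connected components.*

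*Proof* This is clear for $n=1$. Let $n\ge2$, and suppose that there are three components. Choose in each a point with $g>0$. For small $\varepsilon>0$, these points are interior to the ellipsoid $\{g-\varepsilon\|\mathbf x\|^2\ge0\}\subseteq\mathcal E$. Intersecting with a plane through them, we obtain an elliptic disc on which $\{f<0\}$ has at least three components.

In particular, $f$ is not convex on this plane, so it has no local minimum in the interior of the disc. Each component thus meets the boundary ellipse. On the ellipse, $f$ is a nonzero trigonometric polynomial of degree at most two, with at most four zeros counted with multiplicity. Three separate negative arcs would require six. □

**Lemma 15** *Let $\ell_1,\ell_2$ be affine functions whose product is positive somewhere on $\mathcal E$. Put*

$$\mathcal D=\mathcal E\cap\{\ell_1\ell_2\ge0\},\qquad\mathcal D'=\mathcal E\setminus\{\ell_1>0>\ell_2\},\qquad\mathcal D''=\mathcal E\setminus\{\ell_2>0>\ell_1\}.$$

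*Then $\mathcal P(\mathcal D)=\mathbb R_+\ell_1\ell_2+\mathcal P(\mathcal D')+\mathcal P(\mathcal D'')$, and this cone is semidefinite representable.*

*Proof* The inclusion $\supseteq$ is clear. Let $f\in\mathcal P(\mathcal D)$ and put $f_\tau=f-\tau\ell_1\ell_2$. There is a largest $\tau_0\ge0$ with $f_{\tau_0}\in\mathcal P(\mathcal D)$.

Consider $\tau>\tau_0$. As $f_\tau\ge0$ on $\mathcal E\cap\{\ell_1\ell_2=0\}$, the signs of $\ell_1$ and $\ell_2$ are constant and nonzero on each component of $\mathcal E\cap\{f_\tau<0\}$. One component lies in $\mathcal D$. By Lemma 14, $f_\tau$ is therefore nonnegative on at least one of the sets $\mathcal E\cap\{\ell_1>0>\ell_2\}$ and $\mathcal E\cap\{\ell_2>0>\ell_1\}$.

Let $\tau\downarrow\tau_0$ along a sequence for which this set is always the same. We obtain $f_{\tau_0}\in\mathcal P(\mathcal D')\cup\mathcal P(\mathcal D'')$, which proves the formula. Finally,

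$$\mathcal P(\mathcal D')=\mathcal P(\mathcal E\cap\{\ell_1\le0\})\cap\mathcal P(\mathcal E\cap\{\ell_2\ge0\}),$$

and similarly for $\mathcal D''$. So Lemma 13 gives the representation. □

**Theorem 16** *Under Assumption 4, the following are equivalent.*

1. *$\mathcal K$ has an exact semidefinite reformulation.*
2. *One of $\mathcal E_1,\mathcal E_2$ contains the other, or $g_2-\lambda g_1=\ell_1\ell_2$ for some $\lambda\ge0$ and some affine functions $\ell_1,\ell_2$.*
3. *The quadratics $g_1,g_2$ are proportional, or $\mathcal W$ lies in a union of two hyperplanes.*

*These statements always hold if $n\le2$.*

*Proof* Suppose first that $\mathcal E_i\subseteq\mathcal E_j$ with $i\neq j$. Then statement 2 holds, and Lemma 13 gives statement 1. By the S-lemma, $g_j-\lambda g_i$ is nonnegative on $\mathbb R^n$ for some $\lambda\ge0$. Either it vanishes identically, or its zero set, which contains $\mathcal W$, lies in a hyperplane. So statement 3 holds too.

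From now on neither set contains the other. The segment from $\mathbf x^\circ$ to a point of $\mathcal E_2\setminus\mathcal E_1$ contains a point $\mathbf p_1$, and the ray from $\mathbf x^\circ$ through a point of $\mathcal E_1\setminus\mathcal E_2$ contains points $\mathbf p_2,\mathbf p_3$, such that, by concavity,

$$g_1(\mathbf p_1)=0<g_2(\mathbf p_1),\qquad g_2(\mathbf p_2)=0<g_1(\mathbf p_2),\qquad g_1(\mathbf p_3)=0>g_2(\mathbf p_3).$$

*Case 1: statement 2 holds.* Statement 3 is then immediate. If $\lambda=0$, then $\mathcal K=\mathcal E_1\cap\{\ell_1\ell_2\ge0\}$. If $\lambda>0$, then

$$\mathcal K=(\mathcal E_1\cap\{\ell_1\ell_2\ge0\})\cup(\mathcal E_2\cap\{-\ell_1\ell_2\ge0\}).$$

The product $\ell_1\ell_2$ is positive at $\mathbf p_1\in\mathcal E_1$, and for $\lambda>0$ it is negative at $\mathbf p_2\in\mathcal E_2$. Thus Lemma 15 applies to each piece. Since $\mathcal P$ turns unions into intersections, statement 1 follows.

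*Case 2: statement 2 fails.* We first show that $n\ge3$. For $n=1$, take $\lambda=g_2(\mathbf x^\circ)/g_1(\mathbf x^\circ)$. Then $g_2-\lambda g_1$ has a real root, so it factors, a contradiction.

For $n\ge2$, take a plane section of $\partial\mathcal E_1$ through $\mathbf p_1$ and $\mathbf p_3$. On this ellipse, $g_2$ is a trigonometric polynomial of degree at most two that changes sign. It has at least two zeros of odd multiplicity. As the multiplicities sum to at most four, it has a simple zero $\bar{\mathbf x}$, which is a transversal point of $\mathcal W$.

If $n=2$, choose $\lambda\ge0$ such that $g_2-\lambda g_1$ vanishes at the midpoint of two of these zeros. It then vanishes on the whole line through them, so it factors. This is again a contradiction.

Hence $n\ge3$, and Assumption 1 holds at $\bar{\mathbf x}$. The form $G_1$ has signature $(1,n)$, so it vanishes on no subspace of dimension two. This excludes the second alternative of Lemma 11.

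As $G_1$ does not factor, the first alternative would give $g_2-\lambda g_1=\ell_1\ell_2$ for some $\lambda\in\mathbb R$. There is a line on which $\ell_1$ and $\ell_2$ are constant, and concavity along this line forces $\lambda\ge0$. This is excluded in the present case.

Therefore Assumption 2 holds, and statement 1 fails by Theorem 10. Statement 3 fails as well: the quadratics are not proportional, and a connected analytic manifold contained in two hyperplanes is contained in one of them. □

In Example 2, neither ellipsoid contains the other, and

$$G_2-\lambda G_1=\operatorname{Diag}(1-\lambda,\ \lambda-\tfrac12,\ \lambda-2,\ \lambda-3,\dots,\lambda-3)$$

has rank at least three for every $\lambda$. So statement 2 fails. In Example 3 we have $g_2-g_1=x_1x_2$, so it holds.

**Corollary 17** *Let Assumption 4 hold, and suppose that statement 2 of Theorem 16 fails. Then every semidefinite relaxation of* (QP) *whose feasible set does not depend on $(Q,\mathbf c)$ has a positive gap for some $(Q,\mathbf c)$. This applies in particular to each fixed level of the Lasserre hierarchy* [17].

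*Proof* Combine Theorem 16 with Lemma 1. □

## 5 Conclusion

A single transversal edge between two quadratic constraints that does not lie in a hyperplane rules out a semidefinite description of the set-semidefinite cone. For constraints in general position in dimension at least three, the semidefinite description for one inequality therefore extends precisely to systems in which no two constraints are active together. For the two-trust-region problem, Theorem 16 classifies all strictly feasible instances, and Lemma 15 constructs the reformulation in the non-nested cases where one exists.

These results concern reformulations whose feasible set is independent of the objective, so they are consistent with polynomial-time solvability [3]. They do not classify the remaining degenerate systems in which every transversal edge lies in a hyperplane.
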